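\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,hyperref}
\setlist[enumerate]{topsep=2pt,itemsep=0pt,parsep=2pt}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\PL}{P^{\lambda}}
\newcommand{\rl}{r^{\lambda}}

\title{A Short Proof of Convergence for Constrained Emphatic Temporal-difference Learning with Constant and Slowly Diminishing Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constrained emphatic temporal-difference algorithm, ETD($\lambda$), for off-policy evaluation in a finite Markov decision process. Yu proved that with slowly diminishing or small constant stepsize, increasingly long segments of its trajectory stay near the desired solution with probability tending to one. That proof combines the ergodic theory of the trace iterates with weak convergence theorems of stochastic approximation. We give a short, self-contained proof of the same results. It rests on two observations: the traces always have a bounded moment of some order $p>1$, and the Poisson equation for the update can be solved explicitly. One inequality for the projection step then yields both a mean-square error bound and the statements about entire segments. The argument also covers Yu's two biased variants of the algorithm.
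\end{abstract}

\tableofcontents

\section{Introduction}

We are concerned with estimating the value function of a \emph{target policy} in a finite Markov decision process (MDP) from a trajectory generated by a different \emph{behavior policy}. Temporal-difference (TD) learning with linear function approximation may diverge in this off-policy setting \cite{TVR97}. The emphatic algorithm ETD($\lambda$) of Sutton, Mahmood, and White \cite{SMW16} weights the updates so that their average is stable. The weights are carried by trace iterates built from products of likelihood ratios. These traces can be unbounded and can have unbounded variance, which is the main obstacle to a convergence proof.

Yu proved almost sure convergence for stepsizes of order $1/t$ in \cite{Yu15}, and treated constant and slowly diminishing stepsizes in \cite{Yu16}, with the iterates constrained to a ball. The proof in \cite{Yu16} has three layers. It imports from \cite{Yu15} the ergodicity of the state-trace Markov chain and the convergence of its averages. It then uses truncated traces to verify uniform integrability and averaging conditions. Finally, it applies two weak convergence theorems of Kushner and Yin \cite[Theorems 8.2.2, 8.2.3]{KuY03} and identifies the limit set of a projected differential equation.

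We know of no other proof of these results. Liu, Chen, and Zhang \cite{LCZ25} obtain almost sure convergence of ETD($\lambda$) from a general stability theorem, but for stepsizes of order $1/t$ and with Yu's law of large numbers as an input. The finite-time analyses of Zhang and Whiteson \cite{ZW22} and of Guan, Xu, and Liang \cite{GXL22} concern modified algorithms, in which the traces are truncated or restarted.

In this paper we prove the main results of \cite{Yu16}, its Theorems 3.1 and 3.2, with no additional assumption. The steps are as follows.
\begin{enumerate}
\item[(i)] The traces are bounded in $L^p$ for some $p>1$, because the spectral radius of a matrix is continuous in its entries (Lemma~\ref{lem-moment}).
\item[(ii)] In conditional expectation, the update is the desired mean update plus a telescoping term, which we write down explicitly (Lemma~\ref{lem-poisson}).
\item[(iii)] Hence the mean-square error obeys a scalar linear recursion (Proposition~\ref{prop-ms}), and H\"older's inequality extends the resulting bound from single iterates to entire segments.
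\end{enumerate}
We use only elementary probability and standard facts about finite matrices and Euclidean projections. Every property of ETD($\lambda$) that we need, including the negative definiteness of its mean matrix, is proved here.

The general techniques are not new. Correcting a Lyapunov function by a solution of a Poisson equation is classical \cite{BMP90,KuY03}; see \cite{LXZ26} for a recent use in reinforcement learning, and \cite{BRS18} for a direct mean-square analysis of projected TD with bounded traces. The spectral criterion in (i) comes from the theory of random affine recursions \cite{Kes73,Sap05}. It is also known in stochastic optimization that on a bounded domain a $p$-th moment can replace a variance \cite{NeY83,FHL25}, and the exponent $p-1$ in our bound appears in \cite{WGZ21}. Our contribution is to observe that (i) and (ii) hold under the general off-policy conditions of \cite{Yu16}, and that they suffice for its theorems.

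Section~\ref{sec-2} describes the problem and the algorithm. The results are stated in Section~\ref{sec-3} and proved in Section~\ref{sec-4}. Section~\ref{sec-5} discusses the fixed-stepsize case and open issues.

\section{Preliminaries}\label{sec-2}

The setting is that of \cite{Yu16}. We write $|\cdot|$ for the Euclidean norm and $\one$ for the all-ones vector. Functions on the state space are identified with column vectors, and matrices act on vector-valued functions coordinate by coordinate.

\subsection{Off-policy Policy Evaluation}

The MDP has a finite state space $\cS$ and finitely many actions. Action $a$ leads from $s$ to $s'$ with probability $P(s'\mid s,a)$. It produces a reward of finite variance whose distribution depends only on $(s,a,s')$. Let $\pi$ and $\pi^o$ be the stationary target and behavior policies, with state transition matrices $P_\pi$ and $P_{\pi^o}$, and let $r_\pi(s)$ be the expected one-stage reward under $\pi$. Given discount factors $\gamma:\cS\to[0,1]$, put
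\[ Q=P_\pi\,\mathrm{diag}(\gamma). \]

\begin{assumption}[policies]\label{as-policy}\hfill
\begin{enumerate}
\item[\rm (i)] The matrix $I-Q$ is invertible.
\item[\rm (ii)] The matrix $P_{\pi^o}$ is irreducible, and $\pi(a\mid s)>0$ implies $\pi^o(a\mid s)>0$.
\end{enumerate}
\end{assumption}

The value function of $\pi$ is $(I-Q)^{-1}r_\pi$. It is to be approximated by $\Phi\theta$, where $\theta\in\re^n$ and the rows of $\Phi$ are feature vectors $\phi(s)^\top$. We denote the stationary distribution of $P_{\pi^o}$ by $d$, and we set $\rho(s,a)=\pi(a\mid s)/\pi^o(a\mid s)$, with $0/0=0$.

\subsection{The Constrained ETD($\lambda$) Algorithm}

Fix $\lambda:\cS\to[0,1]$ and an interest function $i:\cS\to[0,\infty)$. Let $(S_t,A_t,R_t)$, $t\ge0$, be the states, actions and rewards under $\pi^o$, and abbreviate $\rho_t=\rho(S_t,A_t)$, $\gamma_t=\gamma(S_t)$, $\lambda_t=\lambda(S_t)$. The traces evolve by
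\begin{equation}\label{eq-traces}
 F_{t+1}=\rho_t\gamma_{t+1}F_t+i(S_{t+1}),\qquad
 e_{t+1}=\rho_t\gamma_{t+1}\lambda_{t+1}e_t+M_{t+1}\phi(S_{t+1}),
\end{equation}
where $M_t=\lambda_t i(S_t)+(1-\lambda_t)F_t$ for $t\ge0$. Let $\Pi_B$ be the Euclidean projection onto the ball $B=\{\theta:|\theta|\le r_B\}$. With deterministic stepsizes $\alpha_t\ge0$, the algorithm is
\begin{equation}\label{eq-alg}
 \theta_{t+1}=\Pi_B\big(\theta_t+\alpha_tY_t(\theta_t)\big),\qquad
 Y_t(\theta)=e_t\,\rho_t\big(R_t+\gamma_{t+1}\phi(S_{t+1})^\top\theta-\phi(S_t)^\top\theta\big).
\end{equation}

The initial condition may be random and may vary with the stepsize. We ask only that $(e_0,F_0)$ lie in a fixed bounded set and that $\theta_0\in B$.\footnote{If $\theta_0\notin B$, or if the first action is prescribed, these requirements are met at time $1$, and the proofs apply from that time on.}
Let $\cF_t$ be generated by the initial condition and the history up to and including $S_t$, but not $A_t$. We write $\E_t=\E[\,\cdot\mid\cF_t]$. Note that $e_t,F_t,\theta_t$ are $\cF_t$-measurable.

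\subsection{The Associated Linear Equation}

By the Perron--Frobenius theorem, a substochastic matrix that does not have the eigenvalue $1$ has spectral radius less than $1$. Thus $Q$ has spectral radius less than $1$. So does $Q\Lambda$ for $\Lambda=\mathrm{diag}(\lambda)$, since $0\le Q\Lambda\le Q$. In particular $(I-Q\Lambda)^{-1}\ge0$. Define
\[ \PL=I-(I-Q\Lambda)^{-1}(I-Q)=(I-Q\Lambda)^{-1}Q(I-\Lambda),\qquad \rl=(I-Q\Lambda)^{-1}r_\pi . \]
The first expression gives $\PL\one\le\one$ and the second gives $\PL\ge0$. Moreover, $I-\PL$ is invertible, with
\begin{equation}\label{eq-inverse}
 (I-\PL)^{-1}=(I-Q)^{-1}(I-Q\Lambda)=\Lambda+(I-Q)^{-1}(I-\Lambda).
\end{equation}
Hence $\PL$ also has spectral radius less than $1$. With $d_i(s)=d(s)i(s)$, define the emphasis weights $\bar m\ge0$ by $\bar m^\top=d_i^\top(I-\PL)^{-1}$, and let $\bar M=\mathrm{diag}(\bar m)$. The algorithm seeks a zero of
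\[ \bar h(\theta)=C\theta+b,\qquad C=-\Phi^\top\bar M(I-\PL)\Phi,\qquad b=\Phi^\top\bar M\rl . \]

\begin{assumption}[features]\label{as-features}
The vectors $\phi(s)$ with $\bar m(s)>0$ span $\re^n$.
\end{assumption}

The next fact is due to \cite{SMW16} for positive interest and to \cite{Yu15} in general. Our proof adapts the Jensen inequality argument of \cite{TVR97}, which was applied to ETD in \cite{HTM15}.

\begin{lem}[negative definiteness]\label{lem-nd}
Under Assumptions~\ref{as-policy} and~\ref{as-features}, there is $c>0$ such that $\theta^\top C\theta\le-c|\theta|^2$ for all $\theta$.
\end{lem}

\begin{proof}
Let $v=\Phi\theta$ and $y=v-\PL v$, and write $|v|_{\bar m}^2=v^\top\bar Mv$. Since $\bar m^\top\PL=\bar m^\top-d_i^\top\le\bar m^\top$, Jensen's inequality gives $|\PL v|_{\bar m}\le|v|_{\bar m}$. Therefore
\[ -2\theta^\top C\theta=|v|_{\bar m}^2-|\PL v|_{\bar m}^2+|y|_{\bar m}^2\ge|y|_{\bar m}^2 . \]
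If $|y|_{\bar m}=0$, the same nonexpansiveness applied to $v=\sum_{k\ge0}(\PL)^ky$ gives $|v|_{\bar m}=0$, and then $\theta=0$ by Assumption~\ref{as-features}. So $\theta^\top C\theta<0$ on the unit sphere, which is compact.
\end{proof}

We fix such a $c$ and let $\theta^*=-C^{-1}b$, so that $\bar h(\theta)=C(\theta-\theta^*)$. From $c|\theta^*|^2\le b^\top\theta^*$ we get $|\theta^*|\le|b|/c$. The condition $r_B>|b|/c$ imposed in \cite{Yu16} therefore places $\theta^*$ in the interior of $B$.

\section{Convergence Results for Constrained ETD($\lambda$)}\label{sec-3}

Let $N_\delta(\theta^*)$ be the closed ball of radius $\delta$ around $\theta^*$. Time indices range over integers.

\subsection{Main Results}

\begin{assumption}[diminishing stepsize]\label{as-step}
The stepsizes are eventually positive, $\sum_t\alpha_t=\infty$, $\alpha_t\to0$, and $\alpha_{t+1}/\alpha_t\to1$.
\end{assumption}

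The last condition appears in \cite{Yu16} as $\sup_{0\le j\le m_t}|\alpha_{t+j}/\alpha_t-1|\to0$ for some $m_t\to\infty$. We need only its case $j=1$. For $T>0$, let $m(k,T)=\min\{t\ge k:\sum_{j=k}^{t+1}\alpha_j>T\}$.

\begin{thm}[diminishing stepsize; cf.\ {\cite[Theorem 3.1]{Yu16}}]\label{thm-dim}
Let Assumptions~\ref{as-policy}, \ref{as-features} and~\ref{as-step} hold, and let $\theta^*\in B$. For the iterates \eqref{eq-alg}, there are $T_k\to\infty$ such that for every $\delta>0$,
\[ \lim_{k\to\infty}\Prob\big(\theta_t\notin N_\delta(\theta^*)\text{ for some }t\in[k,m(k,T_k)]\big)=0 . \]
\end{thm}

\begin{thm}[constant stepsize; cf.\ {\cite[Theorem 3.2]{Yu16}}]\label{thm-const}
Let Assumptions~\ref{as-policy} and~\ref{as-features} hold, and let $\theta^*\in B$. Denote by $\theta_t^\alpha$ the iterates \eqref{eq-alg} with constant stepsize $\alpha>0$, and let $k_\alpha$ be any nonnegative integers.
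\begin{enumerate}
\item[\rm (i)] For every $\delta>0$,
\[ \lim_{T\to\infty}\limsup_{\alpha\to0}\ \E\,\bigg|\frac{\alpha}{T}\sum_{t=k_\alpha}^{k_\alpha+\lfloor T/\alpha\rfloor}\ind\big(\theta_t^\alpha\in N_\delta(\theta^*)\big)-1\bigg|=0 . \]
\item[\rm (ii)] If $\alpha k_\alpha\to\infty$ as $\alpha\to0$, there are $T_\alpha\to\infty$ such that for every $\delta>0$,
\[ \lim_{\alpha\to0}\Prob\big(\theta^\alpha_t\notin N_\delta(\theta^*)\text{ for some }t\in[k_\alpha,k_\alpha+T_\alpha/\alpha]\big)=0 . \]
\end{enumerate}
\end{thm}

Here $\ind$ is the indicator function. Part (i) asserts convergence in mean, which implies the convergence in probability stated in \cite{Yu16}. We derive both theorems from the following estimate, whose second part is quantitative and goes beyond \cite{Yu16}.

\begin{prop}[mean-square error]\label{prop-ms}
In the setting of Theorem~\ref{thm-dim}, $\E|\theta_t-\theta^*|^2\to0$. In the setting of Theorem~\ref{thm-const}, there are $p\in(1,2]$ and $L<\infty$ such that
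\begin{equation}\label{eq-ms}
 \E|\theta_t^\alpha-\theta^*|^2\le L\big(\exp(-2c\alpha t)+\alpha^{p-1}\big)\qquad\text{for all }\alpha>0,\ t\ge0 .
\end{equation}
\end{prop}

\subsection{Two Variants with Biases}

For $K>0$, let $\psi_K:\re^n\to\re^n$ be a measurable function satisfying
\begin{equation}\label{eq-psi}
 |\psi_K(z)|_\infty\le|z|_\infty\ \text{ for all }z,\qquad \psi_K(z)=z\ \text{ if }|z|_\infty\le K,
\end{equation}
where $|\cdot|_\infty$ is the maximum norm. (In \cite{Yu16}, $\psi_K$ is also bounded and Lipschitz.) The two variants limit the effect of large traces. They have the form $\theta_{t+1}=\Pi_B(\theta_t+\alpha_t\hat Y_t)$, where
\begin{equation}\label{eq-variants}
 \hat Y_t=\psi_K(e_t)\,\rho_t\big(R_t+\gamma_{t+1}\phi(S_{t+1})^\top\theta_t-\phi(S_t)^\top\theta_t\big)
 \qquad\text{or}\qquad \hat Y_t=\psi_K\big(Y_t(\theta_t)\big).
\end{equation}

\begin{thm}[biased variants; cf.\ {\cite[Theorems 3.3, 3.4]{Yu16}}]\label{thm-var}
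In the setting of Theorem~\ref{thm-dim} or~\ref{thm-const}, let $\theta^*$ lie in the interior of $B$, and replace \eqref{eq-alg} by either variant. For each $\delta>0$ there is $K_\delta$ such that for all $K\ge K_\delta$, the conclusions of that theorem hold for this $\delta$. The sequences $T_k$ and $T_\alpha$ may depend on $\delta$ and $\psi_K$.
\end{thm}

\section{Proofs for Section~\ref{sec-3}}\label{sec-4}

We write $\|X\|_p=(\E|X|^p)^{1/p}$ and
\[ W_t=1+|e_t|+|F_t| . \]
The letter $L$ stands for a finite positive constant that may change from line to line. It may depend on the problem data, on $r_B$ and on the bound for $(e_0,F_0)$. It never depends on time indices, stepsizes or $K$.

\subsection{Proofs for Theorems~\ref{thm-dim} and~\ref{thm-const}}\label{sec-4.1}

\subsubsection{Two Properties of the Trace Iterates}

\begin{lem}[a moment of order greater than one]\label{lem-moment}
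Under Assumption~\ref{as-policy}, there are $p\in(1,2]$ and $\beta\in(0,1)$ such that
\[ \E_k[W_t^p]\le L\big(1+\beta^{t-k}W_k^p\big)\qquad\text{for all }t\ge k\ge0 . \]
In particular, $\sup_t\|W_t\|_p\le L$.
\end{lem}

\begin{proof}
For $p\ge1$ consider the matrix
\[ Q_p(s,s')=\sum_a\pi^o(a\mid s)\,P(s'\mid s,a)\,\big(\rho(s,a)\gamma(s')\big)^p . \]
It is continuous in $p$, and $Q_1=Q$ has spectral radius less than $1$. So we can fix $p\in(1,2]$ and $\sigma\in(0,1)$ such that $Q_p$ has spectral radius less than $\sigma^p$. Let $G_{j,t}=\prod_{l=j}^{t-1}\rho_l\gamma_{l+1}$, with $G_{t,t}=1$. Then $\E_j[G_{j,t}^p]=(Q_p^{t-j}\one)(S_j)\le L\sigma^{p(t-j)}$, and hence
\begin{equation}\label{eq-G}
 \|XG_{j,t}\|_p\le L\sigma^{t-j}\|X\|_p\qquad\text{for every $\cF_j$-measurable $X$.}
\end{equation}

By the Markov property it suffices to treat $k=0$ and deterministic $(S_0,e_0,F_0)$, with constants that do not depend on this initial condition. Unrolling \eqref{eq-traces} gives
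\[ |F_t|\le W_0G_{0,t}+L\sum_{j=1}^tG_{j,t},\qquad
   |e_t|\le W_0G_{0,t}+L\sum_{j=1}^t(1+|F_j|)\,G_{j,t}. \]
By Minkowski's inequality and \eqref{eq-G}, the first bound yields $\|F_t\|_p\le L(1+\sigma^tW_0)$. The second then yields $\|e_t\|_p\le L(1+(t+1)\sigma^tW_0)$. The claim follows for any $\beta\in(\sigma^p,1)$.
\end{proof}

We fix this $p$ from now on, and let $q=p/(p-1)\ge2$ be its conjugate exponent.

The next lemma solves the Poisson equation for the update. Because \eqref{eq-traces} is affine in the traces, the solution is affine in them as well, and its coefficients solve linear systems on $\cS$. The computation is a form of the familiar equivalence between the backward and forward views of eligibility traces \cite{SuB98}.

\begin{lem}[explicit Poisson solution]\label{lem-poisson}
Under Assumption~\ref{as-policy}, there are $\cF_t$-measurable affine maps $U_t:\re^n\to\re^n$, with coefficients bounded by $LW_t$, such that
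\begin{equation}\label{eq-poisson}
 \E_t[Y_t(\theta)]=\bar h(\theta)+U_t(\theta)-\E_t[U_{t+1}(\theta)]\qquad\text{for all }\theta\in\re^n,\ t\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Given $\theta$, define a scalar function $u$ and $\re^n$-valued functions $f,g,y$ on $\cS$ by
\begin{align*}
 u&=\rl-(I-\PL)\Phi\theta, & f(s)&=u(s)\phi(s),\\
 g&=(I-Q)^{-1}(I-\Lambda)f, & y(s)&=i(s)\big(\lambda(s)f(s)+g(s)\big).
\end{align*}
By \eqref{eq-inverse}, $\Lambda f+g=(I-\PL)^{-1}f$, and so
\[ \sum_sd(s)y(s)=\sum_s\bar m(s)f(s)=\Phi^\top\bar Mu=\bar h(\theta). \]
Since $P_{\pi^o}$ is irreducible, the kernel of $I-P_{\pi^o}$ consists of the constants, and its range is the hyperplane of functions with $d$-mean zero. Hence there is a unique $w:\cS\to\re^n$ with $d$-mean zero such that $(I-P_{\pi^o})w=y-\bar h(\theta)$. Set
\[ U_t(\theta)=\big(e_t-M_t\phi(S_t)\big)u(S_t)+\big(F_t-i(S_t)\big)g(S_t)+w(S_t). \]
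The functions $u,g,w$ are affine in $\theta$, so $U_t$ is affine with coefficients bounded by $LW_t$.

Multiplication by $\rho_t$ turns a one-step expectation under $\pi^o$ into one under $\pi$. Thus \eqref{eq-alg} and \eqref{eq-traces} give, with all functions evaluated at $S_t$,
\begin{align*}
 \E_t[Y_t(\theta)]&=e_t\,(r_\pi+Q\Phi\theta-\Phi\theta)=e_t\,(u-Q\Lambda u),\\
 \E_t[U_{t+1}(\theta)]&=e_t\,(Q\Lambda u)+F_t\,(Qg)+P_{\pi^o}w .
\end{align*}
Using $g-Qg=(I-\Lambda)f$ and the equation for $w$, we obtain
\[ U_t(\theta)-\E_t[U_{t+1}(\theta)]=\E_t[Y_t(\theta)]-\bar h(\theta)+\big[(1-\lambda)F_tf-M_tf-ig+y\big]. \]
The bracket vanishes by the definitions of $M_t$ and $y$.
\end{proof}

Each term of \eqref{eq-poisson} is affine in $\theta$ with integrable coefficients. We may therefore substitute the bounded $\cF_t$-measurable vector $\theta_t$ for $\theta$.

\subsubsection{The Mean-square Error}

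\begin{proof}[Proof of Proposition~\ref{prop-ms}]
We treat both kinds of stepsize together and drop the superscript $\alpha$. Write
\[ x(\theta)=\theta-\theta^*,\qquad x_t=x(\theta_t),\qquad D_t=\E|x_t|^2,\qquad Y_t=Y_t(\theta_t),\qquad \Delta_t=\theta_{t+1}-\theta_t . \]

\emph{Size of a step.} We have $|Y_t|\le LW_t(1+|R_t|)$, and $\E_t|R_t|^p\le L$ because $p\le2$. Also $|\Delta_t|\le\min\{2r_B,\alpha_t|Y_t|\}$, so $|\Delta_t|^q\le(2r_B)^{q-p}\alpha_t^p|Y_t|^p$. Lemma~\ref{lem-moment} now gives
\begin{equation}\label{eq-size}
 \|Y_t\|_p\le L,\qquad \|\Delta_t\|_q\le L\alpha_t^{p/q}=L\alpha_t^{p-1}.
\end{equation}

\emph{The projection inequality.} The point $\theta_{t+1}$ is the projection of $\theta_t+\alpha_tY_t$ onto $B$, and $\theta_{t+1}-x_{t+1}\in B$. Hence $x_{t+1}^\top(\alpha_tY_t-\Delta_t)\ge0$. Since $|x(\cdot)|^2$ is convex with gradient $2x(\cdot)$,
\begin{equation}\label{eq-proj}
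 |x_{t+1}|^2-|x_t|^2\le2x_{t+1}^\top\Delta_t\le2\alpha_t\,x_{t+1}^\top Y_t .
\end{equation}

\emph{Averaging.} Let $H_t(\theta)=x(\theta)^\top U_t(\theta)$. On $B$, both $|H_t|$ and the Lipschitz constant of $H_t$ are at most $LW_t$. In particular $\kappa_t=\E[H_t(\theta_t)]$ satisfies $|\kappa_t|\le L$. By Lemma~\ref{lem-poisson},
\[ \E[x_t^\top Y_t]=\E[x_t^\top\bar h(\theta_t)]+\kappa_t-\E[H_{t+1}(\theta_t)]. \]
Replacing $\theta_t$ by $\theta_{t+1}$ in the last term costs at most $L\|W_{t+1}\|_p\|\Delta_t\|_q$, by H\"older's inequality. Thus
\begin{equation}\label{eq-avg}
 \E[x_t^\top Y_t]\le\E[x_t^\top\bar h(\theta_t)]+\kappa_t-\kappa_{t+1}+L\alpha_t^{p-1}.
\end{equation}
Likewise $\E[(x_{t+1}-x_t)^\top Y_t]\le\|\Delta_t\|_q\|Y_t\|_p\le L\alpha_t^{p-1}$. By Lemma~\ref{lem-nd}, $x_t^\top\bar h(\theta_t)\le-c|x_t|^2$. Taking expectations in \eqref{eq-proj}, we conclude that
\[ D_{t+1}\le(1-2c\alpha_t)D_t+2\alpha_t(\kappa_t-\kappa_{t+1})+L\alpha_t^p . \]
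Put $V_t=D_t+2\alpha_t\kappa_t$, so that $|V_t-D_t|\le L\alpha_t$. Whenever $\alpha_t\le1$ we have $\alpha_t^2\le\alpha_t^p$, and therefore
\begin{equation}\label{eq-rec}
 V_{t+1}\le(1-2c\alpha_t)V_t+L\big(\alpha_t^p+|\alpha_{t+1}-\alpha_t|\big).
\end{equation}

\emph{Solving the recursion.} Under Assumption~\ref{as-step}, the last term of \eqref{eq-rec} is $o(\alpha_t)$. For each $\epsilon>0$ and all large $t$, we then have $2c\alpha_t\le1$ and $V_{t+1}-\epsilon\le(1-2c\alpha_t)(V_t-\epsilon)$. As $\sum_t\alpha_t=\infty$, this gives $\limsup_tV_t\le\epsilon$. Hence $D_t\to0$.

For constant $\alpha\le\min\{1,1/(2c)\}$, iterating \eqref{eq-rec} gives $V_t\le L(1-2c\alpha)^t+L\alpha^{p-1}$, which implies \eqref{eq-ms}. For larger $\alpha$, \eqref{eq-ms} follows from $D_t\le4r_B^2$.
\end{proof}

\subsubsection{From Single Iterates to Segments}\label{sec-segments}

\begin{proof}[Proof of Theorem~\ref{thm-dim} and Theorem~\ref{thm-const}(ii)]
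Suppose that $\epsilon>0$ and $k\le m$ satisfy
\[ \sup_{t\ge k}D_t\le\epsilon,\qquad \sum_{t=k}^{m-1}\alpha_t\le\epsilon^{-1/(2q)} . \]
Since $|x_t|\le2r_B$ and $q\ge2$, we have $\|x_t\|_q\le L\epsilon^{1/q}$ for $t\ge k$. Summing \eqref{eq-proj} and applying H\"older's inequality gives
\begin{equation}\label{eq-max}
 \E\Big[\max_{k\le t\le m}|x_t|^2\Big]\le D_k+2\sum_{t=k}^{m-1}\alpha_t\|x_{t+1}\|_q\|Y_t\|_p\le\epsilon+L\epsilon^{1/(2q)} .
\end{equation}
For Theorem~\ref{thm-dim}, take
\[ \epsilon=\frac1{k+1}+\sup_{t\ge k}D_t,\qquad T_k=\epsilon^{-1/(2q)},\qquad m=m(k,T_k). \]
For Theorem~\ref{thm-const}(ii), take $k=k_\alpha$, let $\epsilon$ be the right-hand side of \eqref{eq-ms} at $t=k_\alpha$, and put $T_\alpha=\epsilon^{-1/(2q)}$ and $m=k_\alpha+\lfloor T_\alpha/\alpha\rfloor$. In both cases $\epsilon\to0$. So $T_k$ and $T_\alpha$, which do not depend on $\delta$, tend to infinity. Markov's inequality applied to \eqref{eq-max} completes the proof.
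\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-const}(i)]
Let $\alpha\le1\le T$. The number of terms in the sum differs from $T/\alpha$ by at most one. By Markov's inequality, \eqref{eq-ms}, and $\alpha\sum_{t\ge0}\exp(-2c\alpha t)\le1+1/(2c)$, the expectation in the statement is at most
\[ \frac\alpha T+\frac{\alpha}{T\delta^2}\sum_{t=k_\alpha}^{k_\alpha+\lfloor T/\alpha\rfloor}D_t\le\frac\alpha T+\frac L{\delta^2}\Big(\frac1T+\alpha^{p-1}\Big). \]
This tends to zero as $\alpha\to0$ and $T\to\infty$ in any manner.
\end{proof}

\subsection{Proof for Theorem~\ref{thm-var}}

We repeat the argument with the distance to a small ball in place of the distance to $\theta^*$. Outside that ball the drift is strong enough to absorb the bias.

Choose $\eta\in(0,\delta/2]$ with $N_\eta(\theta^*)\subset B$, and redefine
\[ x(\theta)=\theta-\Pi_{N_\eta(\theta^*)}(\theta). \]
Define $x_t,D_t,Y_t,\Delta_t,\kappa_t,V_t$ as before, from this map and the iterates of the variant. The map $x$ is $1$-Lipschitz, $|x(\cdot)|^2$ is convex with gradient $2x(\cdot)$, and $\theta-x(\theta)\in B$. Also $|\hat Y_t|\le\sqrt n\,|Y_t|$ by \eqref{eq-psi}. Consequently \eqref{eq-size} and \eqref{eq-avg} remain valid, and \eqref{eq-proj} holds with $\hat Y_t$ in place of $Y_t$. If $x_t\ne0$, then $\theta_t-\theta^*=(1+\eta/|x_t|)x_t$. Hence in all cases
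\[ x_t^\top\bar h(\theta_t)\le-c|x_t|^2-c\eta|x_t| . \]
With $\zeta_t=|\hat Y_t-Y_t|$ we have $x_t^\top\hat Y_t\le x_t^\top Y_t+|x_t|\zeta_t$. The derivation of \eqref{eq-rec} therefore gives, for $\alpha_t\le1$,
\begin{equation}\label{eq-rec2}
 V_{t+1}\le(1-2c\alpha_t)V_t+L\big(\alpha_t^p+|\alpha_{t+1}-\alpha_t|\big)+2\alpha_t\,\E\big[|x_t|(\zeta_t-c\eta)\big].
\end{equation}

We now bound the last term. By \eqref{eq-psi}, $|\psi_K(z)-z|\le L|z|\,\ind(|z|>K)\le LK^{1-p}|z|^p$. So for both variants in \eqref{eq-variants}, $\zeta_t\le LK^{1-p}W_t^p(1+|R_t|)^p$. By Lemma~\ref{lem-moment}, there is a constant $L_0$ such that
\[ \E_{t-j}[\zeta_t]\le L_0K^{1-p}\big(1+\beta^jW_{t-j}^p\big),\qquad 1\le j\le t . \]
Choose $K_\delta$ with $L_0K_\delta^{1-p}\le c\eta$, and let $K\ge K_\delta$. Since $\|\zeta_t\|_p\le L$, H\"older's inequality and \eqref{eq-size} give
\begin{align}
 \E\big[|x_t|(\zeta_t-c\eta)\big]
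 &\le\E\big[|x_{t-j}|\,(\E_{t-j}[\zeta_t]-c\eta)\big]+L\|x_t-x_{t-j}\|_q\notag\\
 &\le L\beta^j+L\sum_{l=t-j}^{t-1}\alpha_l^{p-1}.\label{eq-bias}
\end{align}

For diminishing stepsize, fix $j$ and solve \eqref{eq-rec2} as before. This gives $\limsup_tD_t\le L\beta^j$. Since $j$ is arbitrary, $D_t\to0$.

For constant $\alpha\le\min\{1,1/(2c)\}$, take $j=\lceil\alpha^{-(p-1)/2}\rceil$. Then $\alpha j\le2$, and since $\beta^j\le L/j$, the bound \eqref{eq-bias} is at most $L\alpha^{(p-1)/2}$. Iterating \eqref{eq-rec2} from time $j$, and using $D_t\le4r_B^2$ for $t\le j$, we get
\[ D_t\le L\big(\exp(-2c\alpha t)+\alpha^{(p-1)/2}\big),\qquad t\ge0 . \]

Finally, $\theta_t\notin N_\delta(\theta^*)$ implies $|x_t|>\delta/2$. The two proofs in Section~\ref{sec-segments} now apply with $\hat Y_t$, $\delta/2$ and $\alpha^{(p-1)/2}$ in place of $Y_t$, $\delta$ and $\alpha^{p-1}$. \qed

\section{Discussion}\label{sec-5}

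\subsection{The Case of a Fixed Stepsize}

Section 3.3 of \cite{Yu16} has further results for a fixed stepsize. They concern the invariant probability measures of the joint process of states, traces and iterates, including their uniqueness for a perturbed algorithm. We have not reproved those results. One of their purposes is to control the averaged iterates $\bar\theta_t^\alpha=\frac1t\sum_{k<t}\theta_k^\alpha$. For the algorithm \eqref{eq-alg}, convexity and \eqref{eq-ms} give such a bound directly:
\[ \E|\bar\theta_t^\alpha-\theta^*|^2\le L\Big(\frac1{\alpha t}+\alpha^{p-1}\Big),\qquad 0<\alpha\le1,\ t\ge1 . \]
It also follows from \eqref{eq-ms} that a stepsize of order $\epsilon^{1/(p-1)}$ attains mean-square error $\epsilon$ in $O\big(\epsilon^{-1/(p-1)}\log(1/\epsilon)\big)$ iterations. For a fixed problem, the constraint alone thus gives a sample size polynomial in $1/\epsilon$, without truncating or restarting the traces.

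\subsection{Open Issues}

Any $p\in(1,2]$ for which $Q_p$ has spectral radius less than $1$ can be used in \eqref{eq-ms}. When the two policies differ greatly, such $p$ may be close to $1$, and the bound then decreases very slowly with $\alpha$. We have not determined whether the exponent is optimal. The boundedness of $B$ is also essential to our argument, notably in \eqref{eq-size} and \eqref{eq-max}. The unconstrained algorithm with these stepsizes would require a separate stability analysis.

\end{document}
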